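# Spectral Water-Filling Is Optimal for Watermarking Dense Tables under Gaussian Noise, Row Deletion and Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

How many users can a tabular watermark distinguish, and how small can its false positive rate be, at a given distortion? We answer both questions asymptotically for an attack that adds Gaussian noise, deletes rows at random and shuffles the rest. The table has $N$ independent rows with a continuous, positive density on a bounded Lipschitz domain $\Omega\subset\mathbb R^p$, with $p$ fixed. We treat dense tables: the noise level satisfies $\sigma\le(\log N)^{-25p}$ and $N\sigma^p\to\infty$.

For $M$ users, a false positive rate $\alpha$ valid on every table, and any mean-square distortion budget of order at least $\sigma^{2-p}/N$, we determine the largest value of $\log(M/\alpha)$ up to a factor $1+o(1)$. It is given by water-filling over the Fourier modes of the empirical distribution of the rows, with gain $\tau|\omega|^2/(e^{|\omega|^2}-\tau)$, where $\tau$ is the probability that a row is kept. The value does not depend on the density. A blind post-editing scheme that knows the attack parameters attains it, and no scheme exceeds it, even with access to the original table. At large distortion the capacity saturates at $c_p|\Omega|\sigma^{-p}\log^{1+p/2}(N\sigma^p)$, with $c_p$ explicit. The scheme is not computationally efficient.

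**Keywords:** Watermarking, Synthetic Tabular Data, Capacity, Dirty-Paper Coding, Permutation Channels

**Mathematics Subject Classification (2020):** Primary 94A24; Secondary 62H15, 62B10.

## 1 Introduction

Synthetic tables are now released and sold in place of sensitive records, and their providers want to recognize them afterwards. A watermark serves this purpose if it changes the data little, rarely accuses an unrelated table, identifies the recipient of a leaked copy, and survives ordinary processing. Tables raise a particular difficulty. Their rows can be reordered at no cost, so a detector cannot use position to decide which secret bits belong to which row.

Zhao et al. (2025) address this in Tab-Drw by deriving each row's bits from a rank statistic and writing them into the row's discrete Fourier transform. They close by asking whether some frequency-domain strategy provably optimizes detectability against distortion, and in what sense. They also observe that the number of distinguishable keys is limited and depends on the dimension.

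We solve this optimization problem for dense tables under Gaussian noise, random row deletion and shuffling. Here *dense* means that many rows lie within one noise radius of each other, so that an individual row can no longer be recognized after the attack. The optimum over all schemes is attained by a spectral strategy. The relevant transform is the empirical characteristic function of the rows, and the best allocation of distortion to frequencies is explicit.

### 1.1 Existing Work

Tabular watermarks either edit a generated table (He et al., 2024; Zheng et al., 2024; Zhao et al., 2025) or intervene in its sampling (Zhu et al., 2025; Fang et al., 2025). Recent designs include those of Cui and Bi (2026) and Che et al. (2026). The closest to ours in spirit is TableMark (Xia et al., 2026), which traces buyers by encoding bits in a cluster histogram. These works analyze particular constructions. To our knowledge, none determines what is achievable by all schemes under noise and shuffling.

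When rows keep their order, the problem belongs to dirty-paper coding (Costa, 1983; Cohen and Lapidoth, 2002; Moulin and O'Sullivan, 2003). When order is lost and there is no original table to stay close to, it becomes a noisy permutation channel, whose capacity is known for strictly positive channels on finite alphabets (Makur, 2020; Tang and Polyanskiy, 2023). Our problem has an original table, a distortion constraint, a continuous alphabet and no order. Appendix A discusses further related work.

### 1.2 Our Contribution

All results concern a fixed number of continuous columns with values in a bounded domain, and the random attack just described.

1. **The exact trade-off.** For dense tables with small noise, Theorem 1 gives the first-order asymptotics of the largest $\log(M/\alpha)$. It covers all distortion budgets from order $\sigma^{2-p}/N$ to infinity, and all deletion rates below one.

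2. **An optimal scheme.** The scheme of Section 2 moves rows slightly so as to set local Fourier coefficients of their empirical distribution. It needs neither the generator nor the row density, and its detector does not see the original table.

3. **A sharp ceiling.** Theorem 2 bounds every scheme whose released rows stay in the domain, including sampling-phase schemes. In the regime of Theorem 1, post-editing reaches this bound with distortion far below the noise. The constant comes from a singular value inequality for the heat flow that holds for every distribution of the rows.

4. **A limit at fixed noise.** For fixed $\sigma$, the quantity $\log(M/\alpha)$ is $O((\log N)^{p+1})$ at any distortion (Corollary 2).

### 1.3 Organization of the Paper

Section 2 defines the problem and the scheme. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix B.

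## 2 Method

### 2.1 Problem Setup

Let $\mathbf X=(x_1,\dots,x_N)$ be a table with rows in a bounded set $\Omega\subset\mathbb R^p$ of valid values, of volume $|\Omega|$. The attack keeps each released row independently with probability $\tau\in(0,1]$, adds independent $\mathcal N(0,\sigma^2I_p)$ noise to it, and discards the order. Its output $\mathbf Y$ is a finite multiset in $\mathbb R^p$. Logarithms are natural.

**Definition 1 (Watermarking scheme).** An $(M,\alpha,\beta)$ scheme with distortion $D\in(0,\infty]$ has three parts.

- A random key $\kappa$, independent of $\mathbf X$.
- An embedder that maps $\mathbf X$, $\kappa$ and a user $u\in\{1,\dots,M\}$ to a table $\mathbf X^{\rm wm}\in\Omega^N$, always satisfying $\frac1N\sum_i|x_i^{\rm wm}-x_i|^2\le D$.
- A detector that maps a multiset and $\kappa$ to a user or to "not watermarked".

For every fixed multiset, the detector names a user with probability at most $\alpha\in(0,1]$ over the key. For every $u$, it names $u$ on the attacked table with probability at least $1-\beta$.

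The false positive requirement is the usual cryptographic notion of soundness (Christ et al., 2024). It protects every table made without the key, whatever its distribution. The case $M=1$ is plain detection. The case $D=\infty$ includes sampling-phase schemes.

Three quantities govern the problem:
$$
V=\frac{|\Omega|}{\sigma^p},\qquad n=\frac NV,\qquad s=\frac{nD}{\sigma^2}.
$$
They are the number of cells of side $\sigma$ in the domain, the number of rows per cell, and the distortion budget per cell in units of $\sigma^2$.

**Definition 2 (Gain and water-filling value).** For $\omega\in\mathbb R^p\setminus\{0\}$ and $s\ge0$, let
$$
g(\omega)=\frac{\tau|\omega|^2}{e^{|\omega|^2}-\tau},\qquad
\mathcal C(s)=\max\left\{\int\tfrac12\log\big(1+P(\omega)g(\omega)\big)\frac{d\omega}{(2\pi)^p}\;:\;P\ge0,\ \int P\frac{d\omega}{(2\pi)^p}\le s\right\}.
$$
The maximizer is $P=(\theta-1/g)^+$, with $\theta$ chosen to exhaust the budget.

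### 2.2 Watermark Embedding

From now on we measure lengths in units of $\sigma$. The domain becomes $\Lambda=\Omega/\sigma$, of volume $V$. The noise is standard Gaussian, and the total squared displacement may be at most $sV$.

**High-level description.** The following heuristic explains $g$. Take $m$ rows spread evenly over a large cube and consider $\sum_ie^{\mathrm i\omega\cdot x_i}$, which does not depend on their order. A displacement of cost $2P$ can change this sum by an amount of squared modulus $mP|\omega|^2$. The attack multiplies the change by $\tau e^{-|\omega|^2/2}$ and adds noise of variance $m(\tau-\tau^2e^{-|\omega|^2})$. The signal-to-noise ratio is therefore $Pg(\omega)$. The original value of the sum is interference known to the embedder, which Costa's method removes at no cost.

**Parameters.** Fix $\eta\in(0,1/4]$. Put $R=\log n$, and let $L$ be an odd integer nearest to $(\log n)^{20p}$. Put $s_\eta=\min\{s,n^{1-\eta}\}$, and take the maximizer in Definition 2 for the budget $s_\eta/(1+2\eta)$. For $\omega\in\frac{2\pi}L\mathbb Z^p$, let $P_\omega$ be its average over the cube of side $2\pi/L$ centered at $\omega$. Reset $P_\omega$ to zero if $|\omega|<(\log n)^{-2}$.

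Let $\mathcal F_+$ contain one frequency from each pair $\pm\omega$ with $P_\omega>0$, and set
$$
A_\omega=P_\omega g(\omega),\qquad a_\omega=\frac{A_\omega}{1+A_\omega},\qquad v_\omega=\tau-\tau^2e^{-|\omega|^2}.
$$

**Step 1: Select windows.** Tile space by cubes of side $L+2R$. The $B$ cubes contained in $\Lambda$ are the *windows*. Each window $b^+$ has a concentric inner cube $b$ of side $L$, containing $N_b$ rows. Call the window *regular* if the following hold.

- **(R1)** $n\le N_b\le nL^p\log n$.
- **(R2)** $\sum_{x_i\in b}|\nabla F(x_i)|^2\ge(1-\eta/4)N_bL^{-p}\int_b|\nabla F|^2$ for every real trigonometric polynomial $F$ with frequencies in $\pm\mathcal F_+$.
- **(R3)** The expected number of rows outside $b$ that standard Gaussian noise would place within distance $1$ of $b^+$ is at most $N_b/\sqrt L$.

A *profile* $\nu$ assigns to each window either $0$ or a power of $1+\eta$ in $[1,n^2]$, with at least $(1-\eta)B$ nonzero entries. For a regular window, the embedder sets $\nu_b$ to the largest such power not exceeding $N_b$. For the others it sets $\nu_b=0$.

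**Step 2: Choose a spectral target.** For a profile $\nu$ and a multiset $\mathbf y$, define
$$
T^\nu(\mathbf y)_{b,\omega}=\frac1{\sqrt{\nu_bv_\omega}}\sum_{y\in\mathbf y\cap b^+}e^{\mathrm i\omega\cdot y},\qquad \nu_b\ne0,\ \omega\in\mathcal F_+.
$$
Let $d$ be the number of pairs $(b,\omega)$. The sums below run over these pairs. Let $\mathcal W\subset\mathbb C^d$ consist of the vectors $t$ with $|t_{b,\omega}|^2\le A_\omega\log n$ for every pair and
$$
\sum\frac{|t_{b,\omega}|^2}{A_\omega}\ge(1-\eta)d,\qquad
\sum\frac{|t_{b,\omega}|^2}{g(\omega)}\le(1+\eta)\sum P_\omega,\qquad
\sum(1-a_\omega)\Big(\frac{|t_{b,\omega}|^2}{A_\omega}-1\Big)\le\eta d. \tag{1}
$$

The key contains, for every user and profile, an independent Poisson process on $\mathbb C^d$ of constant intensity $d/\operatorname{vol}(\mathcal W)$. Its points are the *codewords*. Let $\bar T$ be the expectation of $T^\nu$ if $\mathbf X$ itself were attacked. The embedder looks for a codeword $\mathbf c$ of $(u,\nu)$ such that $t=\mathbf c-a\bar T\in\mathcal W$. Multiplication by $a$ is coordinatewise.

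**Step 3: Move the rows.** In each regular window, move the rows of $b$ so that $\sum_{x_i\in b}e^{\mathrm i\omega\cdot x_i}$ changes by
$$
\tau^{-1}e^{|\omega|^2/2}\sqrt{\nu_bv_\omega}\;t_{b,\omega}\qquad\text{for every }\omega\in\mathcal F_+. \tag{2}
$$
Appendix B.2 constructs a flow that does this within the budget for all large $N$. If there are too few regular windows, or no suitable codeword, the embedder releases $\mathbf X$ unchanged.

### 2.3 Watermark Detection

User $u$ is *accepted* on $\mathbf y$ if, for some profile $\nu$ and some codeword $\mathbf c$ of $(u,\nu)$,
$$
\sum_{b,\omega}\frac{|a_\omega T^\nu(\mathbf y)_{b,\omega}-\mathbf c_{b,\omega}|^2}{a_\omega}\le(1+3\eta)d. \tag{3}
$$
The detector names the accepted user if there is exactly one. Otherwise it answers "not watermarked". The scheme depends on $N,\Omega,\sigma,\tau$ and $D$, but not on the distribution of the rows.

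## 3 Analysis on Distortion and Robustness

We let $N\to\infty$, with $\sigma$, $D$, $M$ and $\alpha$ allowed to depend on $N$.

**Assumption 1 (Table model).** The dimension $p$, the probability $\tau$ and the bounded open set $\Omega$ are fixed, and $\Omega$ has Lipschitz boundary. The rows are independent with a fixed density $f$ that is continuous and positive on $\overline\Omega$.

**Assumption 2 (Dense regime).** We have $n\to\infty$, $\sigma\le(\log N)^{-25p}$ and $\liminf s>0$.

For example, the conditions on the noise hold for $\sigma=N^{-a}$ with any $0<a<1/p$. We have not optimized the exponent $25p$.

### 3.1 The Optimal Trade-off

**Theorem 1 (Capacity).** *Under Assumptions 1 and 2, put*
$$
\mathsf{Cap}=V\,\mathcal C\big(\min\{s,n\}\big).
$$

1. *For every $\epsilon>0$ there is an $\eta$ with the following property. If $\log(M/\alpha)\le(1-\epsilon)\mathsf{Cap}$, then for large $N$ the construction of Section 2 is an $(M,\alpha,\beta)$ scheme with distortion $D$, and $\beta\to0$.*
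2. *Every sequence of $(M,\alpha,\beta)$ schemes with distortion $D$ and $\beta\to0$ satisfies $\log(M/\alpha)\le(1+o(1))\mathsf{Cap}$. This remains true if the scheme knows $f$ and the detector is also given $\mathbf X$, with false positives controlled for every fixed pair of original and suspect tables.*

Users and false positives thus draw on one budget. Doubling $M$ costs the same as halving $\alpha$.

**Remark 1 (Numerical illustration).** Let $\tau=1$ and keep $s$ fixed. With ordered rows, Costa's formula gives $\frac{Np}2\log\big(1+\frac D{p\sigma^2}\big)\sim sV/2$. The fraction of this value that survives shuffling is $2\mathcal C(s)/s$. It is below one for every $s>0$, since $g<1$, and it tends to one as $s\to0$. For $p=2$, Definition 2 gives:

| Highest frequency used | $s$ | $\mathcal C(s)$ | Surviving fraction |
|---|---|---|---|
| $1$ | $0.032$ | $0.011$ | $0.69$ |
| $\sqrt2$ | $0.215$ | $0.048$ | $0.45$ |
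| $\sqrt5$ | $8.71$ | $0.362$ | $0.08$ |

**Remark 2 (Effect of deletion).** For $\tau=1$ the gain decreases with $|\omega|$, so the optimal allocation is low-pass. For $\tau<1$ the gain vanishes at the origin, because deletion randomizes large-scale counts. The optimal allocation is then band-pass.

### 3.2 The Ceiling

Define
$$
c_p=\int\tfrac12\big(1-|\omega|^2\big)^+\frac{d\omega}{(2\pi)^p}=\frac1{2(4\pi)^{p/2}\,\Gamma(2+p/2)}.
$$
The bound for unlimited distortion needs a weaker condition on the noise.

**Theorem 2 (Ceiling).** *Under Assumption 1, suppose that $n\to\infty$ and $\sigma^2\log n\to0$. Then every $(M,\alpha,\beta)$ scheme, at any distortion, satisfies*
$$
(1-\beta)\log(M/\alpha)\le(1+o(1))\,c_pV(\log n)^{1+p/2}.
$$

**Corollary 1 (Saturation).** *Under Assumptions 1 and 2, if $D\ge\sigma^2n^{-o(1)}$ then $\mathsf{Cap}\sim c_pV(\log n)^{1+p/2}$.*

In this regime, full control of the generator gives no first-order advantage over edits much smaller than the noise.

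**Corollary 2 (Fixed noise).** *Under Assumption 1, if $\sigma$ is fixed and $\beta\le1/2$, then $\log(M/\alpha)=O((\log N)^{p+1})$ at any distortion.*

**Remark 3 (Z-scores).** Suppose a Z-score has a standard Gaussian tail bound, over the key, on every fixed table. The threshold $z$ then gives $\log(1/\alpha)\ge z^2/2$. In the setting of Corollary 2, its median on attacked watermarked tables is therefore at most $O((\log N)^{(p+1)/2})$. This does not contradict the $\sqrt N$ growth derived by Zhao et al. (2025). Their analysis treats the bits as independent and correctly recovered, and their detector is calibrated on one null distribution.

## 4 Discussion

For dense tables under Gaussian noise, random deletion and shuffling, the best trade-off among distortion, detectability and the number of users is a water-filling formula. It depends on the data only through the dimension and the volume of the domain. Neither knowledge of the density nor storage of the original table improves it to first order.

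Several questions remain open. First, our key is an ideal random codebook, and we have no efficient way to search it. Lattice codes on the same Fourier coefficients are a natural replacement. Second, the scheme is designed for known $\sigma$ and $\tau$, and we claim no robustness against adaptive attacks. The upper bounds do apply to any class of attacks that contains ours. Third, the results are asymptotic at fixed $p$. They do not cover tables with a bounded number of rows per noise cell, which is the usual situation for wide tables with little noise.

## Appendix A Related Work

**Watermarking and side information.** Marking a database through aggregate statistics goes back at least to Sion et al. (2003). The factors $a_\omega$ are Costa's. That shared randomness handles arbitrary interference is known from Cohen and Lapidoth (2002) and Erez et al. (2005). Poisson codebooks appear in Anantharam and Baccelli (2015). The factor $|\omega|^2$ in the gain reflects the linearization of quadratic transport cost as a negative Sobolev norm, as in Ambrosio et al. (2019).

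**Unordered samples.** Shomorony and Heckel (2019) and Liu and Raviv (2026) study shuffled strings whose length grows with their number, without a distortion constraint. Spectral descriptions of the dependence between a sample and its noisy, shuffled copy appear in Bai and Hsing (2005), Jiao et al. (2025) and Han and Niles-Weed (2024).

**Tools for the ceiling.** Our proof of Theorem 2 follows the plan of Tang and Polyanskiy (2023): compare the output with an independent sample, then cover the possible output laws. Lemma 6 adapts an argument of Stam (1978). Polylogarithmic entropy bounds for Gaussian mixtures are classical (Ghosal and van der Vaart, 2001), and the order in Corollary 2 agrees with them. The sharp constant comes from Lemma 7. It applies weighted heat estimates in the style of Davies (1989), together with the inequality of Li and Yau (1986), to Gram determinants. See Klartag and Ordentlich (2024) for $\chi^2$ contraction along the heat flow.

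## Appendix B Theoretical Analysis and Proofs

We keep the units of Section 2.2. Write $\mathbf X'=\mathbf X^{\rm wm}$ and $w_i=x_i'-x_i$, and let $\varphi_t$ be the density of $\mathcal N(0,tI_p)$. The notation $\tilde O$ hides fixed powers of $\log n$. Implied constants may depend on $p,\tau,\Omega,f,\eta$ and a lower bound for $s$. In expressions of the form $C\eta$, the constant $C$ does not depend on $\eta$.

The rows have intensity $\lambda(x)=N\sigma^pf(\sigma x)$, which is of order $n$ on $\Lambda$. Under Assumption 2, $\sigma L=O((\log n)^{-5p})$. Hence $\lambda=(1+o(1))\lambda_b$ uniformly on cubes $b\subset\Lambda$ of side $L$, where $\lambda_b$ is the value at the center. The points within distance $O(L)$ of $\partial\Lambda$ have volume $O(\sigma LV)$.

### B.1 Preliminary Lemmas

For $\eta\in[0,1/4]$ put $g_\eta(\omega)=\tau|\omega|^2/(e^{(1-\eta)|\omega|^2}-\tau)$, with $g_\eta(0)=0$. Let $W_\eta(E)$ be the maximum of $\sum\frac12\log(1+P_\omega g_\eta(\omega))$ over allocations with $P_\omega\ge0$ and $\sum P_\omega\le E$, on the frequencies $\omega\in\frac{2\pi}L\mathbb Z^p$ with $|\omega|\le\log n$. Both $W_\eta$ and $\mathcal C$ are increasing and concave, and vanish at zero. In particular, $\mathcal C(rs)\le r\,\mathcal C(s)$ for $r\ge1$.

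**Lemma 1 (Water-filling).** *As $s\to\infty$, $\mathcal C(s)\sim c_p(\log s)^{1+p/2}$. If $n\to\infty$, $s$ is bounded away from zero and $s\le2n$, then:*

1. *$W_\eta(L^ps)\le(1+C\eta+o(1))L^p\mathcal C(s)$.*
2. *The allocation $(P_\omega)$ built from the budget $s$ as in Section 2.2 has total at most $L^ps$. It uses at most $CL^p\mathcal C(s)$ frequencies, all of norm at most $\log n$, and $\sum\frac12\log(1+P_\omega g(\omega))\ge(1-o(1))L^p\mathcal C(s)$.*

*Proof.* We have
$$
\tau|\omega|^2e^{-|\omega|^2}\le g(\omega)\le(1+|\omega|^2)e^{-|\omega|^2}.
$$
Since $g$ is bounded below on $1\le|\omega|\le2$, the water level satisfies $\theta\le C(1+s)$. The maximizer is therefore supported in $|\omega|^2\le C\log(2+s)$. Because $s$ is at most $\theta$ times the volume of this support, $\theta=s^{1+o(1)}$ as $s\to\infty$. Substituting the two bounds on $g$ into $\mathcal C(s)=\int\frac12\log^+(\theta g)\,d\omega/(2\pi)^p$ gives the asymptotic formula.

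There are $O(L^p(\log n)^{-2p})$ lattice frequencies with $|\omega|<(\log n)^{-2}$. Each contributes $O(\log n)$, so together they contribute $o(L^p)$. The corresponding cells contribute $o(1)$ to the integral. On the cell around any other frequency of norm at most $\log n$, we have $|\nabla\log g_\eta|=O((\log n)^2)$. Thus $g_\eta$ varies by a factor $1+o(1)$ there.

Part 2 now follows from Jensen's inequality on each cell and the bound on the support. For part 1, extend an allocation as a constant on each cell. Then use $g_\eta(\omega)=g(\sqrt{1-\eta}\,\omega)/(1-\eta)$ and change variables. ∎

**Lemma 2 (Sampling).** *Under Assumptions 1 and 2, let $b\subset\Lambda$ be a cube of side $L$. Let $(Q_x)_{x\in b}$ be nonnegative quadratic forms on a space of dimension $\tilde O(1)$, with $Q_x\le\tilde O(1)\int_bQ_y\,dy$. With probability $1-O(n^{-1/2})$, simultaneously for all $\psi$,*
$$
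\sum_{x_i\in b}Q_{x_i}(\psi)=(1+o(1))\lambda_b\int_bQ_x(\psi)\,dx.
$$

*Proof.* Remove the common null space and take an orthonormal basis for $\int_bQ_x\,dx$. Each matrix entry of the sum has variance $\tilde O(n)$. By Chebyshev's inequality, all entries are within $n^{0.9}$ of their means with probability $1-\tilde O(n^{-0.8})$. The deviation then has operator norm $o(n)$, and all eigenvalues of the mean are $(1+o(1))\lambda_b$. ∎

The lemma applies to the count $N_b$. It also applies to $Q_x(F)=|\nabla F(x)|^2$ on $L$-periodic trigonometric polynomials with frequencies of norm at most $\log n$. For these polynomials, Cauchy–Schwarz gives
$$
\|\nabla F\|_\infty+\|\nabla^2F\|_\infty\le\tilde O(1)\,\|\nabla F\|_{L^2(b)}. \tag{4}
$$

**Lemma 3 (Reduction to mutual information).** *Every scheme, including one whose detector sees $\mathbf X$, satisfies*
$$
(1-\beta)\log(M/\alpha)\le\log2+I(\mathbf X';\mathbf Y\mid\mathbf X).
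$$

*Proof.* Choose $u$ uniformly. The event that the detector names $u$ has probability at least $1-\beta$ under the joint law of $(\kappa,u)$ and $(\mathbf X,\mathbf Y)$. Under the product of their laws it has probability at most $\alpha/M$. Data processing bounds the left side by $\log2+I(\kappa,u;\mathbf X,\mathbf Y)$. Since $(\kappa,u)$ is independent of $\mathbf X$, this information equals $I(\kappa,u;\mathbf Y\mid\mathbf X)\le I(\mathbf X';\mathbf Y\mid\mathbf X)$. ∎

### B.2 Proof of Theorem 1, Part 1

Put $k=|\mathcal F_+|$. We have $B=(1+o(1))V/L^p$, which is at least of order $(\log n)^5$. For every profile, $(1-\eta)Bk\le d\le CV\mathcal C(s_\eta)$ by Lemma 1.

**The embedder finds a target.** By Lemma 2, each window satisfies (R1), (R2) and $N_b\sim\lambda_bL^p$ with probability $1-o(1)$. The quantity in (R3) has mean $O(nL^{p-1}R)$ over $\mathbf X$. Since $R/\sqrt L\to0$, Markov's inequality gives (R3) with probability $1-o(1)$. A second application of Markov's inequality shows that at least $(1-\eta)B$ windows are regular with probability $1-o(1)$. Given such an $\mathbf X$, the set $a\bar T+\mathcal W$ contains a codeword with probability $1-e^{-d}\to1$.

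**Distortion.** In a regular window, consider the map
$$
\mathcal A\big((x_i)\big)=\Big(|\omega|^{-1}\sum_ie^{\mathrm i\omega\cdot x_i}\Big)_{\omega\in\mathcal F_+}
$$
of the $N_b$ rows that start in $b$. By (2), its required increment $\Delta$ satisfies
$$
\|\Delta\|^2=\nu_b\sum_\omega\frac{|t_{b,\omega}|^2}{g(\omega)}=\tilde O(N_bs_\eta).
$$
Let $J$ be the derivative of $\mathcal A$ as a real map. Its adjoint sends $\chi\in\mathbb C^k$ to $(\nabla F_\chi(x_i))_i$, where
$$
F_\chi(x)=\Re\sum_\omega\bar\chi_\omega\frac{e^{\mathrm i\omega\cdot x}}{|\omega|},\qquad\int_b|\nabla F_\chi|^2=\frac{L^p}2\|\chi\|^2.
$$
By (R2), $JJ^\top\succeq(1-\eta/4)\frac{N_b}2I$ at the original rows. The map $J$ is $\tilde O(1)$-Lipschitz. Hence $JJ^\top\succeq(1-\eta/2)\frac{N_b}2I$ on the Euclidean ball of radius $n^{1/2-\eta/4}$ around them.

Run the flow $\dot x=J^\top(JJ^\top)^{-1}\Delta$ for unit time. Its speed is $\tilde O(\sqrt{s_\eta})=\tilde O(n^{1/2-\eta/2})$, so it stays in that ball. It changes $\mathcal A$ by exactly $\Delta$. Each individual row has speed $\tilde O(\|\Delta\|/N_b)=o(1)$, so it moves by less than $1$ and stays in $\Lambda$. Summing over windows and using (1), the total squared displacement is at most
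$$
\frac2{1-\eta/2}\sum_{b,\omega}\frac{|t_{b,\omega}|^2}{g(\omega)}\le\frac{1+\eta}{1-\eta/2}\cdot\frac{BL^ps_\eta}{1+2\eta}\le sV.
$$

**The true user is accepted.** Condition on $\mathbf X$, the key and the successful embedding. Write
$$
T^\nu(\mathbf Y)=\bar T+t+e+\xi,
$$
where $\xi$ is centered and $e$ is deterministic. If moved rows always landed in their own windows, (2) would give $e=0$. These rows lie at depth at least $R-1$ in their windows, and each window has at most $n^2$ of them. Summing Gaussian tails over the windows gives $\|e\|_\infty=o(1)$.

A row of $b$ contributes variance at most $v_\omega+o(1/n)$ to the unnormalized sum in coordinate $(b,\omega)$. By (R3), all other rows together contribute at most $N_b/\sqrt L$. Since $v_\omega$ is at least of order $(\log n)^{-4}$,
$$
\mathbb E|\xi_{b,\omega}|^2\le1+\eta+o(1).
$$

The vector $\xi$ is a sum of independent centered terms $\xi_i$, one per row, with $\|\xi_i\|^2=\tilde O(1/n)$. Each row lands in at most one window, and a regular window receives at most $2N_b$ rows in expectation. By Cauchy–Schwarz within each window, the real covariance $\Sigma$ of $\xi$ satisfies $\|\Sigma\|_{\rm op}=O(k(\log n)^4)=o(d)$. Also $\operatorname{tr}\Sigma\le2d$. As $0<a_\omega<1$,
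$$
\operatorname{Var}\Big(\sum a_\omega|\xi_{b,\omega}|^2\Big)\le2\operatorname{tr}(\Sigma^2)+\sum_i\mathbb E\|\xi_i\|^4=o(d^2).
$$

For the true codeword, $aT^\nu(\mathbf Y)-\mathbf c=a(\xi+e)-(1-a)t$. If we omit $e$ and use $(1-a_\omega)/a_\omega=1/A_\omega$, the left side of (3) becomes
$$
\sum a_\omega|\xi_{b,\omega}|^2+\sum(1-a_\omega)\frac{|t_{b,\omega}|^2}{A_\omega}-2\Re\sum(1-a_\omega)\xi_{b,\omega}\bar t_{b,\omega}.
$$
The first sum is at most $(1+\eta)\sum a_\omega+o(d)$ with probability $1-o(1)$. The second is at most $\sum(1-a_\omega)+\eta d$ by (1). The third is centered. Its variance is $o(d^2)$, because $\sum(1-a_\omega)^2|t_{b,\omega}|^2$ is at most the second sum. The total is thus at most $(1+2\eta+o(1))d$ with probability $1-o(1)$. Restoring $e$ changes its square root by $o(\sqrt d)$, so (3) holds with probability $1-o(1)$.

**False positives.** To bound $\operatorname{vol}(\mathcal W)$, draw the $t_{b,\omega}$ as independent complex Gaussians with variances $A_\omega$. The coordinatewise bounds in the definition of $\mathcal W$ hold with probability $(1-1/n)^d$. Given them, the variables $|t_{b,\omega}|^2/A_\omega$ are independent and identically distributed, with mean $1-o(1)$ and bounded variance. Each weight in (1) is repeated over at least $B/2$ windows. Chebyshev's inequality therefore gives (1) with conditional probability $1-o(1)$.

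The Gaussian density on $\mathcal W$ is at most $e^{-(1-\eta)d}/\prod(\pi A_\omega)$. Hence, for large $N$,
$$
\operatorname{vol}(\mathcal W)\ge e^{(1-2\eta)d}\prod(\pi A_\omega).
$$
A similar comparison, with variances $a_\omega$, shows that the ellipsoid of vectors $\mathbf c$ satisfying (3) has volume at most $e^{(1+3\eta)d}\prod(\pi a_\omega)$. For any fixed $\mathbf y$, user and profile, the probability of acceptance is therefore at most
$$
d\,e^{5\eta d}\prod_{b,\omega}(1+A_\omega)^{-1}\le\exp\big(-(1-C\eta)V\mathcal C(s_\eta)\big),
$$
by Lemma 1.

There are at most $O(\log n)^B=e^{o(V)}$ profiles. The asymptotic formula in Lemma 1 gives $V\mathcal C(s_\eta)\ge(1-C\eta)\mathsf{Cap}$ for large $N$. So some user is accepted on $\mathbf y$ with probability at most $Me^{-(1-C\eta)\mathsf{Cap}}$. For $C\eta<\epsilon$, this is $o(\alpha)$.

The codewords of the other users are independent of $\mathbf Y$. The same bound shows that any of them is accepted on $\mathbf Y$ with probability $o(1)$. Hence $\beta\to0$. ∎

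### B.3 The Converse below Saturation

**Proposition 1.** *Under Assumptions 1 and 2, fix $\eta\in(0,1/4]$ and suppose that $s\le n^{1-2\eta}$. Then every embedder satisfies*
$$
I(\mathbf X';\mathbf Y\mid\mathbf X)\le(1+C\eta+o(1))V\mathcal C(s).
$$

We first replace $\mathbf Y$ by counts on a lattice. We then show that, on most large cubes, the counts behave like a Gaussian channel with gains $g_\eta$.

We use two known facts. First, a random vector of $k$ nonnegative integers with expected sum at most $m$ has entropy at most
$$
k\log(1+m/k)+m\log(1+k/m), \tag{5}
$$
by comparison with geometric laws. This bound is increasing and concave in $(k,m)$.

The second is Theorem 4 of Valiant and Valiant (2010), restated as Theorem 6 of Daskalakis et al. (2015). Let $U$ be a sum of $m$ independent vectors in $\mathbb R^k$, each equal to zero or to a standard basis vector. Let $\gamma$ be the smallest eigenvalue of its covariance. Let $G$ be a Gaussian vector with the same mean and covariance, rounded coordinatewise to integers. Then
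$$
\operatorname{TV}(U,G)\le2.2\,k^{4/3}\gamma^{-1/6}(3.1+0.83\log m)^{2/3}. \tag{6}
$$

Put $\delta=n^{-10}$ and $\rho_\omega=e^{-(1-\eta)|\omega|^2/2}$. Let $1/h$ be the least odd integer above $K\sqrt{\log n}$, where $K=K(p,\eta)$ is large. The points of $h\mathbb Z^p$ are called *sites*. Define
$$
q_x(z)=(1-\delta)\tau h^p\varphi_{1-\eta}(z-x)\mathbf 1\{|z-x|\le R\},\qquad z\in h\mathbb Z^p.
$$
Place each released row $x_i'$ independently at $z$ with probability $q_{x_i'}(z)$, and nowhere with the remaining probability. Let $U$ be the vector of counts.

**Lemma 4 (Lattice reduction).** *Uniformly in $x$ and $\omega\in[-\pi/h,\pi/h]^p$,*
$$
\sum_zq_x(z)e^{\mathrm i\omega\cdot z}=\tau\rho_\omega e^{\mathrm i\omega\cdot x}+O(\delta). \tag{7}
$$
*Moreover, $I(\mathbf X';\mathbf Y\mid\mathbf X)\le I(\mathbf X';U\mid\mathbf X)+o(V)$.*

*Proof.* Poisson summation gives
$$
\sum_zh^p\varphi_t(z-x)e^{\mathrm i\omega\cdot z}=\sum_{j\in\mathbb Z^p}e^{\mathrm i(\omega+2\pi j/h)\cdot x}e^{-t|\omega+2\pi j/h|^2/2}.
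$$
For $t\ge\eta(1-\eta)$ and large $K$, the terms with $j\ne0$ have total modulus at most $\delta$. Truncation at $R$ also costs at most $\delta$. This proves (7) and shows that $q_x$ has mass at most $\tau$.

Next use the identity
$$
\varphi_{1-\eta}(z-x)\varphi_\eta(y-z)=\varphi_1(y-x)\,\varphi_{\eta(1-\eta)}\big(z-\eta x-(1-\eta)y\big).
$$
With the summation formula at $\omega=0$, it shows that
$$
r_x(y)=\tau\varphi_1(y-x)-\sum_zq_x(z)\varphi_\eta(y-z)
$$
is nonnegative. Its mass $\delta_x$ is $O(\delta)$. We may thus realize the attack as follows. A row is placed at a site and then receives $\mathcal N(0,\eta I)$ noise, or it is *exceptional* and drawn from $r_x/\delta_x$, or it is deleted.

Let $\mathcal E$ be the set of exceptional rows and $\mathbf Y^e$ the multiset of their outputs. One can generate $\mathbf Y$ from $(U,\mathbf Y^e)$. Given $(\mathbf X',\mathcal E)$, the multiset $\mathbf Y^e$ is independent of $(\mathbf X,U)$. Therefore
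$$
I(\mathbf X';\mathbf Y\mid\mathbf X)\le I(\mathbf X';U\mid\mathbf X)+I(\mathbf X',\mathcal E;\mathbf Y^e).
$$

Reveal how many exceptional rows were released in each unit cube. There are $O(V)$ cubes and $O(\delta N)$ such rows in expectation, so this costs $o(V)$ by (5). Compare each exceptional output with $\varphi_2$ centered at the center of its cube. Since $r_x$ is at most a constant times that density, the remaining information is at most $\sum_i\mathbb E[\delta_{x_i'}\log(C/\delta_{x_i'})]=o(V)$. ∎

Tile space by half-open cubes of side $L$, called *blocks*. The *core* of a block consists of its sites at distance more than $R+1$ from its complement. Let $U_b$ be the counts on the core of $b$, and put
$$
E_b=\sum_{i:\,x_i\in b}|w_i|^2,\qquad E_b'=\sum_{i:\,x_i\in b\text{ or }x_i'\in b}|w_i|^2.
$$
Then $\sum_bE_b\le sV$ and $\sum_bE_b'\le2sV$.

Fix a block $b\subset\Lambda$. It has $d_0=(L/h)^p=\tilde O(1)$ sites. Extend a real vector $\psi$ on the core by zero, and expand it on the block as $\psi_z=d_0^{-1/2}\sum_\omega\hat\psi_\omega e^{\mathrm i\omega\cdot z}$. Here $\omega$ ranges over $\frac{2\pi}L\mathbb Z^p\cap(-\pi/h,\pi/h)^p$. Define
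$$
F_\psi(x)=d_0^{-1/2}\sum_\omega\hat\psi_\omega\rho_\omega e^{\mathrm i\omega\cdot x},
$$
$$
\mathsf S(\psi)^2=\int_b|\nabla F_\psi|^2=h^p\sum_\omega|\omega|^2\rho_\omega^2|\hat\psi_\omega|^2,\qquad
\mathsf N(\psi)^2=h^p\sum_\omega(\tau-\tau^2\rho_\omega^2)|\hat\psi_\omega|^2.
$$
A point within distance $1$ of $b$ cannot reach the core of another block. Applying (7) to the periodic extension of $\psi$ therefore gives
$$
\langle\psi,q_x\rangle=\tau F_\psi(x)+O(\delta\|\psi\|)\qquad\text{if }\operatorname{dist}(x,b)\le1. \tag{8}
$$
Also $\langle\psi,q_x\rangle=0$ if $x$ is within distance $1$ of the complement of $b$. In particular $F_\psi=O(\delta\|\psi\|)$ on $\partial b$, and (4) gives
$$
\|F_\psi\|_\infty\le\tilde O(\mathsf S(\psi))+O(\delta\|\psi\|). \tag{9}
$$

Since $\psi$ vanishes at some site of the block, $\sum_{\omega\ne0}|\hat\psi_\omega|^2\ge\|\psi\|^2/(d_0+1)$. For $\omega\neq0$, the factor $\tau-\tau^2\rho_\omega^2$ is at least of order $L^{-2}$. Hence
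$$
\|\psi\|\le\tilde O(\mathsf N(\psi)). \tag{10}
$$

Let $Q_x(\psi)=\langle\psi^2,q_x\rangle-\langle\psi,q_x\rangle^2$, the variance that a row at $x$ contributes to $\langle\psi,U_b\rangle$. By (8), Parseval's identity and (10),
$$
\int_bQ_x(\psi)\,dx=\mathsf N(\psi)^2+\tilde O(\delta\|\psi\|^2)=(1+o(1))\mathsf N(\psi)^2.
$$
Lemma 2 now shows that, with probability $1-O(n^{-1/2})$, the block has $\tilde O(n)$ original rows and, for all $\psi$,
$$
\sum_iQ_{x_i}(\psi)\ge(1-o(1))\lambda_b\mathsf N(\psi)^2,\qquad
\sum_{x_i\in b}|\nabla F_\psi(x_i)|^2\le(1+o(1))\lambda_b\mathsf S(\psi)^2. \tag{11}
$$
Call $b$ *good* if $b\subset\Lambda$, this event holds, and $E_b'\le n^{1-\eta}$.

**Lemma 5 (One block).** *Fix $\mathbf X$, and let $\mathbf X'$ have any law under which $b$ is almost surely good. Then, uniformly,*
$$
I(\mathbf X';U_b)\le W_\eta\big(\mathbb E[E_b+o(1)E_b']\big)+o(1).
$$

*Proof.* Let $(\mu',\Gamma')$ be the mean and covariance of $U_b$ given $\mathbf X'$. Let $(\mu,\Gamma)$ be their values when $\mathbf X'=\mathbf X$.

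*The mean.* Only two kinds of rows affect $\langle\psi,\mu'-\mu\rangle$. A row with $x_i\in b$ and $|w_i|\le1$ contributes
$$
\tau\nabla F_\psi(x_i)\cdot w_i+\tilde O\big(|w_i|^2\mathsf S(\psi)\big)+O(\delta\|\psi\|),
$$
by (8) and (4). The other rows that matter have $|w_i|>1$ and start or end in $b$. There are at most $E_b'$ of them, and (8) and (9) bound their contributions.

Since $E_b'\le n^{1-\eta}$, we have $\tilde O(E_b')=o(1)\sqrt{\lambda_bE_b'}$. Cauchy–Schwarz and (11) give, for all $\psi$,
$$
\langle\psi,\mu'-\mu\rangle\le\tau\sqrt{\lambda_b\bar E}\;\mathsf S(\psi)+\|\psi\|,\qquad\bar E=E_b+o(1)E_b'.
$$
The right side is the support function of the sum of a projected ellipsoid and a unit ball. Hence $\mu'-\mu=\Pi\zeta+e$, where $\|e\|\le1$, the map $\Pi$ is restriction to the core, and $\zeta$ is a real vector on the block with
$$
\hat\zeta_0=0,\qquad\sum_{\omega\ne0}\frac{|\hat\zeta_\omega|^2}{\tau^2\lambda_bh^p|\omega|^2\rho_\omega^2}\le\bar E. \tag{12}
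$$

*The covariance.* Apply the same row-by-row estimates to $\psi$ and $\psi^2$, with $\|\psi\|=1$. They give
$$
\|\Gamma'-\Gamma\|_{\rm op}=\tilde O\big(\sqrt{nE_b}+E_b'+1\big)=\tilde O(n^{1-\eta/2}).
$$
By (10) and (11), $\|\Gamma^{-1}\|_{\rm op}=\tilde O(1/n)$. The formula for Gaussian relative entropy and Pinsker's inequality show that $\mathcal N(\mu',\Gamma')$ and $\mathcal N(\mu+\Pi\zeta,\Gamma)$ are at total variation distance $\tilde O(n^{-\eta/2})$.

*The Gaussian channel.* At most $n^2$ rows can reach the core. Round $\mathcal N(\mu+\Pi\zeta,\Gamma)$ and clip each coordinate to $\{0,\dots,n^2\}$. By (6), for every value of $\mathbf X'$ the result is within $\tilde O(n^{-\eta/2})$ of $U_b$ in total variation. The logarithm of the size of this alphabet is $\tilde O(1)$. Continuity of entropy on finite alphabets gives
$$
I(\mathbf X';U_b)\le I\big(\zeta;\Pi\zeta+\mathcal N(0,\Gamma)\big)+o(1).
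$$

Now consider observing $\zeta$ on the whole block in Gaussian noise that is diagonal in the Fourier basis, with variances $(1-o(1))\lambda_bh^p(\tau-\tau^2\rho_\omega^2)$. By (11), the channel in the last display is obtained from this one by restricting to the core and adding independent noise.

In the real Fourier basis we thus have parallel Gaussian channels, and the zero frequency carries no signal. Under the constraint (12), the signal-to-noise ratio per unit of budget at $\omega$ is
$$
(1+o(1))\frac{\tau^2|\omega|^2\rho_\omega^2}{\tau-\tau^2\rho_\omega^2}=(1+o(1))g_\eta(\omega).
$$
The capacity formula for parallel Gaussian channels completes the proof. ∎

*Proof of Proposition 1.* Let $\mathcal G$ be the random set of good blocks. Its entropy is at most $V/L^p=o(V)$, so we may condition on it at that cost.

At most $2Vn^{-\eta}$ blocks have $E_b'>n^{1-\eta}$. The expected number of sites within distance $R$ of $\Lambda$ that lie in no good core is therefore
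$$
h^{-p}V\cdot O\big(R/L+\sigma L+n^{-1/2}+L^pn^{-\eta}\big)=o(V/\log n).
$$
The counts on these sites sum to at most $N=nV$. By (5) and concavity, their entropy given $\mathcal G$ is $o(V)$.

A row can reach only the core of the block in which it is released. The vectors $U_b$ are thus independent given $\mathbf X'$, so their mutual informations are subadditive. Apply Lemma 5 conditionally on $(\mathbf X,\mathcal G)$. With $B'\sim V/L^p$ blocks inside $\Lambda$, concavity gives
$$
I(\mathbf X';U\mid\mathbf X)\le B'\,W_\eta\big((1+o(1))sV/B'\big)+o(V).
$$
Lemmas 1 and 4 finish the proof. ∎

### B.4 Proof of Theorem 2

With unlimited distortion, the embedder can create nearly empty regions where counts are less noisy, and the comparison in Lemma 5 fails. We show that such regions bring no first-order gain. Precisely, for every law of $\mathbf X'$ on $\Lambda^N$,
$$
I(\mathbf X';\mathbf Y)\le(1+o(1))c_pV(\log n)^{1+p/2}. \tag{13}
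$$
This also bounds the conditional information in Lemma 3, and so proves the theorem. Deletion is a further processing of the output, so we may take $\tau=1$.

Put $r=4\sqrt{\log n}$. Since $\sigma^2\log n\to0$, we can choose an integer $\ell\le\log n$ with $r/\ell\to0$ and $\sigma\ell\to0$. A *group* is a collection of at most $N_0=\lfloor n\ell^p\log n\rfloor$ rows in a cube of side $\ell$. If $\mu$ is its counting measure, its noisy output has intensity $m=\mu*\varphi_1$. Write $\operatorname{Poi}(m)$ for the Poisson process of intensity $m$, and put
$$
\mathsf K(m,\hat m)=\int\Big(m\log\frac m{\hat m}-m+\hat m\Big).
$$

**Lemma 6 (Poisson comparison).** *For any positive integrable $\hat m$, the relative entropy of a group's output with respect to $\operatorname{Poi}(\hat m)$ is at most $\mathsf K(m,\hat m)+O(\ell^p\log n)$.*

*Proof.* The log-likelihood ratio of $\operatorname{Poi}(m)$ to $\operatorname{Poi}(\hat m)$ is affine in the point configuration. Its expectation under any process of intensity $m$ is $\mathsf K(m,\hat m)$. It therefore suffices to treat $\hat m=m$.

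Split the group among its $\ell^p$ unit cubes. By independence and data processing, it suffices to prove a bound $O(1+\log k)$ for $k\ge1$ rows in one unit cube. Let $\bar\varphi$ be the average of their output densities. The Poisson process has exactly $k$ points with probability at least $1/(e\sqrt k)$, and these points are then independent with density $\bar\varphi$.

List the true outputs in uniformly random order. Given the identities of the first $k-j$ rows, the next output has the average density of the other $j$. Those $j$ rows are a sample without replacement. Each output density has $\chi^2$ divergence at most $e^p$ from $\bar\varphi$, by convexity and the Gaussian formula. Their average therefore has expected $\chi^2$ divergence at most $e^p/j$. The chain rule and convexity bound the total relative entropy by $\log(e\sqrt k)+e^p\sum_{j\le k}1/j$. ∎

**Lemma 7 (Singular values of the weighted heat flow).** *Let $\mu_0$ be a nonzero finite positive measure on a flat $p$-dimensional torus, and let $m_t=e^{t\Delta/2}\mu_0$. For $\eta\in(0,1)$, let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of*
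$$
e^{(1-\eta)\Delta/2}:L^2(1/m_\eta)\to L^2(1/m_1).
$$
*Let $|\omega_1|^2\le|\omega_2|^2\le\cdots$ be the eigenvalues of $-\Delta$. Then for every $k$,*
$$
\prod_{j\le k}\gamma_j\le\prod_{j\le k}\eta^{-p/4}e^{-(1-\eta)|\omega_j|^2/2}.
$$

*Proof.* The operator is compact, since the weights are smooth and positive. Let $F_t$ solve $\partial_tF=\frac12\Delta F$, and put $G_t=F_t/\sqrt{m_t}$. Integration by parts gives
$$
\frac d{dt}\int G_t^2=-\int m_t\Big|\nabla\frac{F_t}{m_t}\Big|^2=-\int|\nabla G_t|^2-\int G_t^2\,\frac{\Delta\sqrt{m_t}}{\sqrt{m_t}}.
$$
Lifted to $\mathbb R^p$, the function $m_t(y)e^{|y|^2/2t}$ is a mixture of exponentials, so it is log-convex. Thus $\Delta\log m_t\ge-p/t$, and
$$
\frac{\Delta\sqrt{m_t}}{\sqrt{m_t}}=\tfrac12\Delta\log m_t+\tfrac14|\nabla\log m_t|^2\ge-\frac p{2t}.
$$

Start $k$ solutions at time $\eta$ from the first $k$ right singular vectors. They remain linearly independent, because the heat semigroup is injective. Let $\mathsf G(t)$ be their Gram matrix in $L^2(1/m_t)$. The derivative of $\log\det\mathsf G(t)$ is the sum of the derivatives above over a basis of solutions that is orthonormal at time $t$. Any $k$ orthonormal functions in unweighted $L^2$ have total Dirichlet energy at least $\sum_{j\le k}|\omega_j|^2$. Therefore
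$$
\frac d{dt}\log\det\mathsf G(t)\le-\sum_{j\le k}|\omega_j|^2+\frac{kp}{2t}.
$$
Integrate from $\eta$ to $1$, using $\det\mathsf G(\eta)=1$ and $\det\mathsf G(1)=\prod_{j\le k}\gamma_j^2$. ∎

**Lemma 8 (Covering).** *Fix $\eta\in(0,1/4]$ and a cube of side $\ell$. There is a family of at most*
$$
\exp\big((1+C\eta+o(1))\,c_p\ell^p(\log n)^{1+p/2}\big)
$$
*intensities such that every group in the cube has $\mathsf K(m,\hat m)=O(\ell^p)$ for some member $\hat m$.*

*Proof.* Enlarge the cube by $r$ on each side, obtaining a cube $\mathbb T$ of side $(1+o(1))\ell$. Outside $\mathbb T$, take every $\hat m(y)$ equal to $N_0\sup_x\varphi_1(y-x)$, with $x$ ranging over the original cube. This function dominates $m$ and has mass $o(1)$ there. The outside therefore contributes $o(1)$ to $\mathsf K$.

Regard $\mathbb T$ as a torus, and let $m^\circ=e^{\Delta/2}\mu$. Since $e^{-r^2/2}=n^{-8}$, we have $|m-m^\circ|\le1$ on $\mathbb T$.

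Round each row to the center of its unit cube and add Lebesgue measure on $\mathbb T$. Call the result $\mu_0$, and define $m_t$ as in Lemma 7. There are at most $(N_0+1)^{\ell^p}=\exp(O(\ell^p\log n))$ possible measures $\mu_0$, so we may treat each separately. There is a $K_n=n^{o(1)}$ such that
$$
K_n^{-1}m_t\le1+e^{t\Delta/2}\mu\le K_nm_t\qquad\text{for }t\in\{\eta,1\}. \tag{14}
$$
Indeed, rounding changes the contribution of a periodic image within distance $r$ by a factor $e^{O(r)}$. The more distant images contribute less than $1$ in total, before or after rounding.

By (14), $e^{\eta\Delta/2}\mu$ has norm at most $\sqrt{K_nN_0}$ in $L^2(1/m_\eta)$. So $m^\circ$ lies in an ellipsoid in $L^2(1/m_1)$ with semiaxes $\sqrt{K_nN_0}\,\gamma_j$. Apply the volume argument to the axes longer than $K_n^{-1/2}$. It covers the ellipsoid by balls of radius $2K_n^{-1/2}$, and the logarithm of their number is at most
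$$
\sum_j\log^+\big(3K_n\sqrt{N_0}\,\gamma_j\big)=\max_{k\ge0}\sum_{j\le k}\log\big(3K_n\sqrt{N_0}\,\gamma_j\big).
$$
By Lemma 7 and a Riemann sum, this is at most
$$
\sum_j\tfrac12\big((1+o(1))\log n-(1-\eta)|\omega_j|^2\big)^+=(1+o(1))(1-\eta)^{-p/2}c_p\ell^p(\log n)^{1+p/2}.
$$

From each ball that contains the intensity $m^\circ$ of a group with this $\mu_0$, select one such intensity $\bar m$. Set $\hat m=1+\bar m$ on $\mathbb T$. For any $m^\circ$ in the same ball, (14) shows that the contribution of $\mathbb T$ to $\mathsf K$ is at most
$$
\int_{\mathbb T}\frac{(m-\hat m)^2}{\hat m}\le2K_n\|m^\circ-\bar m\|^2_{L^2(1/m_1)}+8|\mathbb T|=O(\ell^p).\qquad∎
$$

*Proof of (13).* Cover $\Lambda$ by $B''\sim V/\ell^p$ disjoint cubes of side $\ell$. Split the released rows of each cube into as few groups as possible. The total number of groups is at most $B''+N/N_0=(1+o(1))B''$.

Let $Z$ record the number of groups in each cube and the member $\hat m$ assigned to each group by Lemma 8. The group numbers take at most $2^{3B''}$ values. Hence
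$$
H(Z)\le(1+C\eta+o(1))c_pV(\log n)^{1+p/2}.
$$
Given $Z$, compare $\mathbf Y$ with the Poisson process whose intensity is the sum of the chosen members. Lemmas 6 and 8 and data processing give
$$
I(\mathbf X';\mathbf Y\mid Z)=O(V\log n).
$$
Since $I(\mathbf X';\mathbf Y)\le H(Z)+I(\mathbf X';\mathbf Y\mid Z)$ and $\eta$ is arbitrary, (13) follows. ∎

### B.5 Proof of Theorem 1, Part 2, and of the Corollaries

Fix $\eta\in(0,1/4]$. If $s\le n^{1-2\eta}$, Proposition 1 bounds $I(\mathbf X';\mathbf Y\mid\mathbf X)$ by $(1+C\eta+o(1))\mathsf{Cap}$. If $s>n^{1-2\eta}$, Lemma 1 gives
$$
\mathsf{Cap}\ge(1-o(1))(1-2\eta)^{1+p/2}c_pV(\log n)^{1+p/2},
$$
so (13) yields the same bound. Since $\mathsf{Cap}\to\infty$ and $\eta$ is arbitrary, Lemma 3 proves part 2 of Theorem 1.

Under the hypothesis of Corollary 1, $\min\{s,n\}=n^{1-o(1)}$. The claim follows from the asymptotic formula in Lemma 1.

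For Corollary 2, suppose that $\log(M/\alpha)/(\log N)^{p+1}\to\infty$ along a subsequence. Noise of level $\sigma$ can be obtained from any smaller level $\sigma'$ by adding independent noise. We may therefore apply (13) at $\sigma'=\epsilon_N/\sqrt{\log N}$, where $\epsilon_N\to0$ and $\epsilon_N\ge1/\log N$. With Lemma 3, this gives
$$
\log(M/\alpha)=O\big(\epsilon_N^{-p}(\log N)^{p+1}\big).
$$
Letting $\epsilon_N$ tend to zero slowly enough gives a contradiction. ∎
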